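# Strong monotonicity and unbounded convex hulls on manifolds without conjugate points

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge 3$ we construct a complete Riemannian metric without conjugate points on $\mathbb R^n$ in which the convex hull of a finite set is the whole manifold. We also construct a closed $n$-manifold with Anosov geodesic flow in whose universal cover a finite set has unbounded convex hull. Both simply connected manifolds carry a smooth strongly monotone vector field, although every locally Lipschitz function on them with monotone generalized gradient is constant.

**M.S.C. 2010:** 53C22, 52A55, 47H05, 90C26.

**Key words:** Convex hull; generalized convexity; monotone vector field; generalized gradient; conjugate points; Hadamard manifolds.

## 1 Introduction

In Euclidean space each of the usual kinds of generalized convexity corresponds to a kind of monotonicity of the gradient, see [10]. Monotone vector fields on Riemannian manifolds were studied in [15, 6]. Barani [2] proved that a locally Lipschitz function on a Hadamard manifold is convex exactly when its generalized gradient is monotone. This equivalence needs nonpositive curvature only to make the exponential mappings diffeomorphisms. Its natural setting is therefore the class of complete simply connected manifolds without conjugate points. We ask how much convexity and how much monotonicity exist in this class.

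On a Hadamard manifold, and more generally on a complete simply connected manifold without focal points, the squared distance from a point is strictly convex (see [16, Section 2]). Hence bounded sets have bounded convex hulls. Gulliver [9] showed that focal points can occur without conjugate points. Kendall [11] showed that uniqueness of geodesics does not give a convex function on $M\times M$ vanishing exactly on the diagonal. Recently Lam [12] and Amar [1] found simple manifolds without strictly convex foliations. A simple manifold is itself compact and convex, so this does not decide whether convex hulls stay bounded. The irregularity of convex hulls found by Lytchak and Petrunin [13] in generic manifolds already occurs inside small convex balls, and does not decide it either.

We prove that convexity can fail completely while monotonicity survives. For every $n\ge3$ there is a complete metric without conjugate points on $\mathbb R^n$ for which **the whole manifold is the convex hull of finitely many points** (Theorem 5.2). There is also a closed $n$-manifold with Anosov geodesic flow in whose universal cover a finite set has unbounded convex hull (Theorem 5.3). On both simply connected manifolds every convex function is constant, yet there is a smooth strongly monotone vector field. To our knowledge these are the first unbounded convex hulls of compact sets in this class of manifolds. They cannot occur in dimension two (Remark 5.5).

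We perturb a negatively curved warped product in bands where it is almost the product of a hyperbolic plane and a large sphere. The perturbation forces convex sets to spread along the bands. Conjugate points are excluded by a vector field which is monotone in the bands, up to a negligible error. Compensating positive curvature by nearby negative curvature goes back to [9], and changing a hyperbolic metric in a wide tube to [8]. Our use of a quantity increasing along geodesics is modelled on the escape functions of [14].

Section 2 contains definitions and known facts. The metrics are constructed in Section 3. In Section 4 we exclude conjugate points and find the strongly monotone field. Section 5 treats convex sets and functions.

## 2 Preliminary

We call a Riemannian manifold $M$ *straight* if it is complete, simply connected and without conjugate points. Then every $\exp_y$ is a diffeomorphism, and $\gamma(s)=\exp_y(s\exp_y^{-1}x)$, $s\in[0,1]$, is the only geodesic from $y$ to $x$. Let $P_{1,\gamma}^0$ be the parallel translation along $\gamma$ from $x$ to $y$.

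**Definition 2.1.** Let $M$ be straight.

(i) A set is *convex* if it contains the geodesic between any two of its points. The *convex hull* of a set is the smallest convex set containing it.

(ii) A function $f:M\to\mathbb R$ is *quasiconvex* if $f(\gamma(s))\le\max\{f(x),f(y)\}$ for all $x,y$ and $s\in(0,1)$. It is *explicitly quasiconvex* if, in addition, the inequality is strict whenever $f(x)\ne f(y)$.

(iii) A set valued mapping $Z$, with $Z(x)\subseteq T_xM$, is *strongly monotone* if there is $\alpha>0$ such that
$$\langle P_{1,\gamma}^0u-v,\exp_y^{-1}x\rangle\ge\alpha\, d(x,y)^2\quad\text{for all }x,y\in M,\ u\in Z(x),\ v\in Z(y).$$
It is *monotone* if this holds with $\alpha=0$.

Convex functions are continuous and explicitly quasiconvex. For a smooth vector field $Z$ and a geodesic $\gamma$ of a metric $g$ we have
$$\frac{d}{ds}\,g(Z,\gamma')=\tfrac12(\mathcal L_Zg)(\gamma',\gamma').\tag{2.1}$$
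Hence $Z$ is strongly monotone if $\frac12\mathcal L_Zg\ge\alpha g$ for some $\alpha>0$.

**Lemma 2.2.** *Let $M$ be straight.*

(i) *If $V$ is convex, $x\in\operatorname{int}V$ and $y\in V$, then $\gamma((0,1])\subseteq\operatorname{int}V$.*

(ii) *Every compact set lies in the interior of the convex hull of a finite set.*

(iii) *A local maximum point of an explicitly quasiconvex function is a global minimum point.*

*Proof.* (i) For $s\in(0,1]$ the diffeomorphism $z\mapsto\exp_y(s\exp_y^{-1}z)$ maps $V$ into $V$.

(ii) It suffices to treat one point $x$. Let $e_1,\dots,e_n$ be a basis of $T_xM$. Starting at $x$, move successively the fraction $s_i$ of the way towards $\exp_xe_i$, for $i=1,\dots,n$. The resulting map of $(s_1,\dots,s_n)$ has invertible differential at $0$. So the convex hull of $x$ and the points $\exp_xe_i$ has an interior point $z\neq x$. Add a point beyond $x$ on the geodesic from $z$ through $x$, and apply (i).

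(iii) Suppose $f\le f(x)$ near $x$ and $f(y)<f(x)$. Extend the geodesic from $y$ to $x$ to a nearby point $x'$. Both $f(x')<f(x)$ and $f(x')=f(x)$ contradict Definition 2.1 (ii). $\square$

**Theorem 2.3** (Eberlein [7]). *The geodesic flow of a closed manifold without conjugate points is Anosov if and only if no nonzero normal Jacobi field is bounded on $\mathbb R$.*

From now on $n\ge3$, and $(S,g_S)$ is the unit sphere of $\mathbb R^{n-1}$. Let $B=\{(r,t):r>0\}$ be the hyperbolic half-plane with metric
$$G=dr^2+\omega^2,\qquad \omega=\cosh r\,dt.$$
We use warped products
$$g_0=G+b^2g_S,\qquad b=e^\beta:B\to(0,\infty).$$
For $b=\sinh r$ this is the metric of $\mathbb H^n$ in Fermi coordinates about a geodesic. By [3], the curvature operator of $g_0$ preserves $\Lambda^2TB$, $TB\otimes TS$ and $\Lambda^2TS$. With the sign of sectional curvature, it acts on these spaces as
$$-1,\qquad -b^{-1}\nabla_B^2b\otimes I,\qquad b^{-2}-|d\beta|^2.\tag{2.2}$$
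For a 1-form $\theta$ on $B$ and a function $w$ on $S$ we have
$$\nabla\theta=\nabla_B\theta+\langle\theta,d\beta\rangle\, b^2g_S,\qquad \nabla^2w=\nabla_S^2w-d\beta\otimes dw-dw\otimes d\beta.\tag{2.3}$$

The next lemma is a variant of the construction in [8].

**Lemma 2.4.** *For every $R>0$ there are a discrete group $\Gamma$ of isometries acting freely and cocompactly on $\mathbb H^n$, and a geodesic $\ell$, with the following property. If $a\in\Gamma$ and the closed $R$-neighborhoods of $\ell$ and $a\ell$ meet, then in Fermi coordinates about $\ell$ the map $a$ is a translation in $t$.*

*Proof.* Let $\Gamma_1$ be the group of matrices over $\mathbb Z[\sqrt2]$ preserving the form $-\sqrt2x_0^2+x_1^2+\dots+x_n^2$ and the upper sheet of its hyperboloid. It is discrete and cocompact, see [4]. So its elements which move some point by at most $4R$ form finitely many conjugacy classes. For a large prime $p$, the normal subgroup $\Gamma=\{a\in\Gamma_1:a\equiv I \bmod p\}$, which has finite index, contains none of them except $I$.

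Let $\ell=\{x_2=\dots=x_n=0\}$ and $\tau=\operatorname{diag}(1,1,-1,\dots,-1)$. For $a$ as in the statement, $a\tau a^{-1}\tau\in\Gamma$ moves a point of $\ell$ by at most $4R$. Hence $a$ commutes with $\tau$ and is block diagonal. Its lower block and the Galois conjugate of this block are orthogonal, so the entries of the block are $0$ or $\pm1$. By the congruence this block is the identity. Since $\Gamma$ acts freely, the upper block translates $\ell$. $\square$

## 3 Construction of the metrics

Fix smooth nonnegative functions $\chi,\xi,\rho$ on $\mathbb R$ as follows.

* $\chi\le1$ is supported in $[-10,0]$ and equals $1$ on $[-9,-1]$.
* $\xi$ is supported in $[-11,3]$, and on $(-11,2]$ it is positive and satisfies $\xi'\ge\xi^2$. On that interval one can take $\xi(s)=13^{-2}e^{-1/(s+11)}$.
* $\rho$ is supported in $(-1,1)$, and $\sum_{i\in\mathbb Z}\rho(s-i)=1$.

We choose first a small $\delta>0$ and then a large $r_0$. The letters $c,C$ denote positive constants independent of $\delta$ and $r_0$, and $O(\cdot)$ refers to such constants. The symbol $o(1)$ denotes a quantity tending to $0$ as $r_0\to\infty$ with $\delta$ fixed, uniformly on $\{r\ge r_0-20\}$.

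Put $\lambda=\delta^{144}$. Choose $L=L(\delta)$ and a smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,L]$ such that
$$\psi=1\ \text{on }[\tfrac12,5],\qquad \psi'\ge-\lambda^2/4,\qquad|\psi''|\le C.$$
As $\psi\ge0$, it follows that $\psi'^2\le C\psi$. Let $\Psi(s)=\int_0^s\psi$.

The bands have positions $p_j(t)$ and strengths $\mu_j(t)\in[\delta^{12},\delta]$. We consider two cases.

**Case I.** Choose a smooth $\mu:[-1,1]\to[\delta^{12},\delta]$ equal to $\delta$ on $[-1,-\frac12]$ and to $\delta^{12}$ on $[\frac12,1]$. For $j=1,2,\dots$ put
$$a_j(t)=(-1)^j\cos t,\qquad p_j=r_0+(L+20)(2j+a_j),\qquad\mu_j=\mu(a_j).$$
Then
$$p_{j+1}-p_j=2(L+20)(1+a_{j+1})\ge0,\qquad p_{j+2}-p_j=4(L+20).\tag{3.1}$$

**Case II.** There is only the index $j=1$, with $p_1=r_0$ and $\mu_1=\delta$.

In both cases define
$$\beta=\log\frac{\sinh\lambda r}{\lambda}+\sum_j\mu_j\Psi(r-p_j),\qquad \Lambda=\lambda+\sum_j\mu_j\psi(r-p_j),$$
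$$\eta=\sum_j\mu_j^4\,\chi(r-p_j),\qquad X=\sum_j\mu_j^3\,\xi(r-p_j)\,\partial_r.$$
By (3.1), at each point at most two terms are nonzero in each of the last three sums.

Regard $r$ and the point of $S$ as polar coordinates on $\mathbb R^{n-1}$. Then $g_0=G+b^2g_S$, with $b=e^\beta$, extends to a smooth metric on $\mathbb R\times\mathbb R^{n-1}$. It is complete, because the projection to the closed half-plane is proper and does not increase lengths. Until the end of Section 4, the symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$, $\nabla$, the curvature tensor $R$ and the sectional curvature $K$ refer to $g_0$. For a vector $v=v^B+v^S$ put
$$[v]^2=|v^B|^2+\Lambda|v|^2.$$

**Lemma 3.1.** *We have $-1\le K\le-\Lambda^2/3$. On $\{r\ge r_0-20\}$,*
$$|d\beta|\le2\Lambda,\qquad|\nabla_B^2\beta|\le C\Lambda^{1/2},\qquad|R(J,v)J|\le C|J|^2[v].\tag{3.2}$$

*Proof.* For $r\le r_0$ the eigenvalues in (2.2) are $-1$, $-\lambda^2$ and $-\lambda\coth(\lambda r)\tanh r\in[-1,-\lambda]$.

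Let $r\ge r_0-20$. The sum defining $\beta$ has at most $r$ nonzero terms, whose partial derivatives up to order two are bounded in terms of $\delta$. In an orthonormal frame each $t$-derivative carries the factor $1/\cosh r$. Hence
$$d\beta=\Lambda\,dr+o(1),\qquad\nabla_B^2\beta=\Lambda_r\,dr^2+\Lambda\,\omega^2+o(1),\qquad b^{-1}=o(1).$$
Moreover $\lambda\le\Lambda\le3\delta$ and $-\Lambda^2/2\le\Lambda_r\le C\Lambda^{1/2}$. Since $b^{-1}\nabla_B^2b=\nabla_B^2\beta+d\beta\otimes d\beta$, all eigenvalues in (2.2) except the first lie between $-C\Lambda^{1/2}$ and $-\Lambda^2/3$. This gives the bounds on $K$. It also gives the last inequality in (3.2), because the $\Lambda^2TB$-component of $J\wedge v$ has norm at most $|J||v^B|$. $\square$

Now we perturb $g_0$. Let $\vartheta$ be the distance in $S$ from a fixed pole. For $k=1,2$ put
$$w_k=\sum_{i\ge 0}\rho(\log_4b-i)\cos(k4^i\vartheta),$$
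and define
$$T_1=dr^2-\omega^2,\qquad T_2=dr\otimes\omega+\omega\otimes dr,\qquad W=w_1T_1+w_2T_2,$$
$$h=\eta W,\qquad g=g_0+h.\tag{3.3}$$
For an integer $m\geq 0$ the function $\cos m\vartheta$ is the restriction to $S$ of a polynomial of degree $m$, so $h$ is smooth.

In Case I we take $M=\mathbb R\times\mathbb R^{n-1}$ with these metrics.

In Case II nothing depends on $t$, and we make one more modification. Put $r_1=r_0+5$. For large $r_2$,
$$b'(r_1)<\frac{\sinh r_2-b(r_1)}{r_2-r_1}<\cosh r_2.$$
So we can redefine $b$ on $(r_1,\infty)$ in such a way that it is smooth, $b''>0$, and $b=\sinh r$ for $r\ge r_2$. Then $b'>1$ for $r>0$, and the curvature remains negative by (2.2). Apply Lemma 2.4 with radius $r_2+1$. Put the metrics $g_0,g$ on the tube of this radius about $\ell$, transport them by $\Gamma$, and keep the hyperbolic metric elsewhere. We obtain two $\Gamma$-invariant metrics on $M=\mathbb H^n$, again denoted by $g_0,g$. The objects supported in the tube are transported in the same way.

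In both cases $(M,g_0)$ is a Hadamard manifold. Let $\kappa(x)$ be the largest number in $(0,1]$ such that $K\le-\kappa(x)$ on the unit ball about $x$. Then $\inf\kappa>0$, by Lemma 3.1 in Case I and by cocompactness in Case II. Put
$$\Omega_j=\{-10\le r-p_j\le0\},\qquad\bar\eta=\sum_j\mu_j^4\,\mathbf 1_{\Omega_j}\le2\delta^4,$$
$$P(v)=g(X,v),\qquad Q(v)=\tfrac12(\mathcal L_Xg)(v,v).$$

**Lemma 3.2.** *For $i=0,1,2$ and all tangent vectors $J,u,v$ at a point of $M$,*
$$|(\nabla^i_{J,\dots,J}h)(u,v)|\le C\bar\eta\,|J|^i[u][v],\tag{3.4}$$
$$Q(v)-4P(v)^2\ge c\,\delta^{-1}\bar\eta\,[v]^2-C\delta\kappa|v|^2.\tag{3.5}$$
*In particular $g$ is a complete Riemannian metric.*

*Proof.* It suffices to work on the supports of $\bar\eta$ and $X$, where (3.2) holds. By (2.3),
$$\nabla dr=\tanh r\;\omega\otimes\omega+\langle dr,d\beta\rangle b^2g_S,\qquad\nabla\omega=-\tanh r\;\omega\otimes dr+\langle\omega,d\beta\rangle b^2g_S.$$
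The tensor $b^2g_S=g_0-dr^2-\omega^2$ thus has bounded covariant derivative. Its two coefficients above, and their differentials, are $O(\Lambda^{1/2})$. Differentiating once more, we get
$$|(\nabla^i_{J,\dots,J}\theta)(v)|\le C|J|^i[v]\qquad(\theta\in\{dr,\omega\},\ i\le2).\tag{3.6}$$

By Bernstein's inequality on great circles, $\cos m\vartheta$ has gradient at most $m$ and Hessian at most $m^2$ on $S$. The frequencies $m=k4^i$ present in $w_k$ satisfy $b/4<m<8b$. By (2.3) and (3.2), $w_k$ and its first two covariant derivatives are therefore bounded by $C$. Also $|\nabla^i\eta|\le C\bar\eta$ for $i\le2$, since the terms with $t$-derivatives are $o(1)$ and are supported in the sets $\Omega_j$. The Leibniz rule and (3.6) now give (3.4).

We have $|X|\le C$, $|\nabla_vX|\le C[v]$ and
$$\tfrac12(\mathcal L_Xh)(v,v)=\tfrac12(\nabla_Xh)(v,v)+h(\nabla_vX,v).$$
Write $\xi_j=\xi(r-p_j)$ and $\xi_j'=\xi'(r-p_j)$. Using (3.4) we obtain
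$$Q(v)\ge\sum_j\mu_j^3\Big(\xi_j'\,dr(v)^2+\xi_j\big(\omega(v)^2+\Lambda|v^S|^2\big)\Big)-C\bar\eta[v]^2-o(1)|v|^2,$$
$$P(v)^2\le3\sum_j\mu_j^6\xi_j^2\,dr(v)^2+C\bar\eta[v]^2.$$
Consider the contribution of the $j$-th summands to $Q-4P^2$.

Where $r-p_j\le2$ it is nonnegative, since $12\mu_j^3\xi_j^2\le\xi_j'/2$. On $\Omega_j$ it is at least $c\mu_j^3[v]^2\ge c\delta^{-1}\mu_j^4[v]^2$.

Where $2\le r-p_j\le3$ it is at least $-C\mu_j^3|v|^2$. The unit ball about such a point lies in $\{\frac12\le r-p_j\le5\}$, where $\Lambda\ge\mu_j$. Hence $\kappa\ge\mu_j^2/3$ at the point, and the contribution is at least $-C\delta\kappa|v|^2$.

Finally $\kappa\ge\lambda^2/3$ on the region considered, so the term $o(1)$ is at most $\delta\kappa$ for large $r_0$. Summing, and taking $\delta$ small, we get (3.5). $\square$

## 4 Conjugate points and strong monotonicity

The results of this section hold in both cases.

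**Theorem 4.1.** *The manifold $(M,g)$ is straight, and none of its nonzero normal Jacobi fields is bounded on $\mathbb R$.*

*Proof.* Let $\gamma$ be a unit speed $g$-geodesic on a compact interval, and let $v=\gamma'$. Let $J$ be a vector field along $\gamma$ which is $g$-orthogonal to $v$ and vanishes at the ends. Write $J'=\nabla_vJ$.

Vary $\gamma$ along the $g_0$-geodesics with initial velocities $J$. Since $\gamma$ is critical for the $g$-energy, the second derivative of this energy is the index form $I(J)$ of $g$. The first and second $g_0$-covariant derivatives of the velocity with respect to the variation parameter are $J'$ and $R(J,v)J$. Therefore
$$I(J)=\int\big(|J'|^2-K(J,v)|J\wedge v|^2+\mathcal E\big)\,ds,$$
where
$$\mathcal E=\tfrac12(\nabla^2_{J,J}h)(v,v)+2(\nabla_Jh)(J',v)+h(J',J')+h(R(J,v)J,v).$$
By (3.2) and (3.4),
$$|\mathcal E|\le C\bar\eta\big(|J'|^2+[v]^2|J|^2\big).$$
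Since $h$ is small, $|v|^2\le2$ and $|J\wedge v|^2\ge\frac12|J|^2$.

By (2.1), the derivative of $P(v)|J|^2$ along $\gamma$ is
$$Q(v)|J|^2+2P(v)\langle J,J'\rangle\ge\big(Q(v)-4P(v)^2\big)|J|^2-\tfrac14|J'|^2.$$
The integral of this derivative is zero. Adding it to $I(J)$ and using (3.5), we get
$$I(J)\ge\int\Big(\big(\tfrac34-C\bar\eta\big)|J'|^2+\big(\tfrac12-C\delta\big)\kappa|J|^2+\big(c\delta^{-1}-C\big)\bar\eta[v]^2|J|^2\Big)ds.$$
For small $\delta$ this gives
$$I(J)\ge\tfrac14\int\kappa|J|^2\,ds.\tag{4.1}$$
A Jacobi field vanishing at both ends is normal and has $I(J)=0$, so it is zero. Thus $g$ has no conjugate points.

Now let $J$ be a bounded normal Jacobi field. Let $\zeta$ be a compactly supported smooth function equal to $1$ near $0$, and put $\zeta_k(s)=\zeta(s/k)$. The Jacobi equation gives
$$I(\zeta_kJ)=\int(\zeta_k')^2g(J,J)\,ds\longrightarrow0\qquad(k\to\infty).$$
By (4.1), $J=0$. $\square$

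**Theorem 4.2.** *Fix $o\in M$, let $\varrho$ be the $g_0$-distance from $o$, and put $\Phi=\cosh\varrho$. Then the smooth vector field*
$$Z=\nabla\Phi+\Phi X$$
*is strongly monotone on $(M,g)$.*

*Proof.* Put $H=\nabla^2\Phi=\cosh\varrho\,d\varrho^2+\sinh\varrho\,\nabla^2\varrho$. On the orthogonal complement of $\nabla\varrho$ we have $\nabla^2\varrho\ge1/\varrho$, since $K\le0$. If $\varrho\ge1$, Riccati comparison on the last unit segment of the geodesic from $o$ also gives
$$\nabla^2\varrho\ge\sqrt\kappa\tanh\sqrt\kappa\ge\kappa\tanh1$$
there. As $\tanh^21>\frac12$ and $\cosh1<2$, it follows that
$$H(v,v)\ge\frac{d\Phi(v)^2}{\Phi},\qquad H(v,v)\ge\tfrac12\kappa\Phi|v|^2.\tag{4.2}$$

On unit balls centered in the support of $h$ we have $K\ge-1$. The opposite comparison gives $H\le2\Phi g_0$ on this support, and hence $|\nabla_v\nabla\Phi|^2\le2\Phi H(v,v)$ there. By (3.4),
$$\big|\tfrac12(\mathcal L_{\nabla\Phi}h)(v,v)\big|\le C\bar\eta\big(\Phi[v]^2+H(v,v)\big).$$

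Now
$$\tfrac12(\mathcal L_Zg)(v,v)=H(v,v)+\tfrac12(\mathcal L_{\nabla\Phi}h)(v,v)+\Phi Q(v)+d\Phi(v)P(v).$$
By (4.2), the last term is at least $-\frac1{16}H(v,v)-4\Phi P(v)^2$. Using (3.5), and (4.2) again, we obtain
$$\tfrac12(\mathcal L_Zg)(v,v)\ge\big(\tfrac{15}{16}-C\delta\big)H(v,v)+\big(c\delta^{-1}-C\big)\bar\eta\,\Phi[v]^2\ge\tfrac14\kappa|v|^2.$$
Since $\inf\kappa>0$ and $g\le2g_0$, the assertion follows from (2.1). $\square$

## 5 Convex hulls and generalized convexity

In this section convexity and $\operatorname{Hess}$ refer to $g$. Let $D(q,s)$ be the closed $G$-disc of radius $s$ about $q\in B$, and let $\Sigma_j\subset B$ be the curve $r=p_j(t)-5$. In Case II we work in the tube about $\ell$.

We first check that
$$\Lambda\le2\eta^3\quad\text{on }D(q,3),\ \text{ for every }q\in\Sigma_j.\tag{5.1}$$
For large $r_0$ this disc lies in $\{-9\le r-p_j\le-1\}$. At a point of that set $\eta\ge\mu_j^4$, and by (3.1) only the index $j-1$ can contribute to the sum in $\Lambda$. If $j=1$ or $a_j\ge-\frac12$, it does not contribute, and $\Lambda=\delta^{144}\le\eta^3$. Otherwise $\mu_j=\delta$ and $\mu_{j-1}=\delta^{12}$, so $\Lambda\le2\delta^{12}\le2\eta^3$.

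**Lemma 5.1.** *Let $V\subseteq M$ be convex and $q\in\Sigma_j$. If $D(q,1)\times S\subseteq\operatorname{int}V$, then $D(q,2)\times S\subseteq\operatorname{int}V$.*

*Proof.* Let $\phi$ be the $G$-distance from $q$, and let $\Delta=\{\frac12\le\phi\le3\}$. We shall find a smooth function $F$ on $\Delta\times S$, with $|F-\phi|<\frac14$, such that at each point there is a vector $v$ satisfying
$$dF(v)=0,\qquad\operatorname{Hess}F(v,v)<0.\tag{5.2}$$

This implies the lemma. Indeed, if the conclusion fails, minimize $F$ over the nonempty compact set $(\Delta\times S)\setminus\operatorname{int}V$. At a minimum point $x$ we have $1<\phi<\frac52$. By (5.2), the geodesic through $x$ with velocity $v$ contains points with $F<F(x)$ arbitrarily near $x$ on both sides. They belong to $\operatorname{int}V$. By Lemma 2.2 (i) so does $x$, which is a contradiction.

Every point of $S$ lies on a great circle $S^1$ through the pole. Reflection of $\mathbb R^{n-1}$ in the plane of this circle preserves $g$, so $\Delta\times S^1$ is totally geodesic. We compute on this submanifold, using $\vartheta\in\mathbb R/2\pi\mathbb Z$ as a coordinate. Its metric is
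$$G_\vartheta+b^2d\vartheta^2,\qquad G_\vartheta=G+\eta W.$$
Let $E=b^{-1}\partial_\vartheta$ and $W_E=b^{-1}\partial_\vartheta W$. Let $\nu$ be the $G$-gradient of $\phi$, and let $e$ be a $G$-unit field orthogonal to $\nu$. Put
$$\sigma=W_E(\nu,e)=-\sum_{i}\sum_{k=1}^2\rho(\log_4b-i)\,\frac{k4^i}{b}\,T_k(\nu,e)\sin(k4^i\vartheta).$$
The frequencies $k4^i$ are distinct powers of two. At each point one of the weights $\rho(\log_4b-i)$ is at least $\frac12$, and $T_1(\nu,e)^2+T_2(\nu,e)^2=1$. Hence the mean of $\sigma^2$ over $\vartheta$ satisfies
$$\overline{\sigma^2}\ge\tfrac1{128}.\tag{5.3}$$

The function $\sigma^2-\overline{\sigma^2}$ is a cosine polynomial in $\vartheta$ with a bounded number of terms. Its frequencies lie in $[b/4,16b]$, and by (3.2) its coefficients are bounded in $C^2(\Delta)$. Multiply the term of frequency $m$ by $-(b/m)^2$. This gives a cosine polynomial $u$ with
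$$E^2u=\sigma^2-\overline{\sigma^2}.$$
Like $w_k$, it defines a smooth function on $\Delta\times S$ which is bounded by $C$ together with its first two covariant derivatives. Set
$$F=\phi+\tfrac1{10}\eta^2u,\qquad v=E+Y,\qquad Y=\tfrac15\eta\sigma\,e+\tau\nu,$$
where the number $\tau$ is determined by $dF(v)=0$. Recall that $\eta$ and its first two derivatives are $O(\delta)$. Thus $dF(\nu)=1+O(\delta)$ and $dF(E+\frac15\eta\sigma e)=O(\eta^2)$, so $\tau=O(\eta^2)$. Here and below $\eta$ is evaluated at the point under consideration.

For a function $f$ on $\Delta$, with $G_\vartheta$-gradient $\nu_f$, the Christoffel symbols of $G_\vartheta+b^2d\vartheta^2$ give
$$\operatorname{Hess}f(v,v)=d\beta(\nu_f)-\eta\,W_E(\nu_f,Y)+\nabla^2_{G_\vartheta}f(Y,Y).\tag{5.4}$$
By (3.2) and (5.1), $|d\beta|\le4\eta^3$. For $f=\phi$ we have $\nu_\phi=\nu+O(\eta)$ and $\nabla^2_{G_\vartheta}\phi=\nabla_B^2\phi+O(\delta)$. Since $\nabla^2_B\phi(e,e)=\coth\phi<\frac52$, we obtain
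$$\operatorname{Hess}\phi(v,v)=\Big(-\frac15+\frac{\coth\phi}{25}\Big)\eta^2\sigma^2+O(\delta\eta^2)\le-\frac1{10}\eta^2\sigma^2+C\delta\eta^2.\tag{5.5}$$

For $f=\eta^2$, formula (5.4) gives $\operatorname{Hess}(\eta^2)(v,v)=O(\delta\eta^2)$. Also $d(\eta^2)(v)=2\eta\,d\eta(Y)=O(\delta\eta^2)$. Finally, the $g$-covariant derivative of $E$ along $E$ is $-\nu_\beta$, so $\operatorname{Hess}u(v,v)=E^2u+O(\eta)$. By the Leibniz rule,
$$\operatorname{Hess}(\eta^2u)(v,v)=\eta^2\big(\sigma^2-\overline{\sigma^2}\big)+O(\delta\eta^2).\tag{5.6}$$
Combining (5.3), (5.5) and (5.6), we get
$$\operatorname{Hess}F(v,v)\le\Big(-\frac1{1280}+C\delta\Big)\eta^2<0$$
for small $\delta$. This proves (5.2). $\square$

We can now prove the main results.

**Theorem 5.2.** *Let $n\ge3$ and $\varepsilon>0$. There is a complete smooth Riemannian metric $g$ without conjugate points on $M=\mathbb R^n$ such that:*

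(i) *$M$ is the convex hull of a finite set;*

(ii) *$M$ carries a smooth strongly monotone vector field;*

(iii) *every quasiconvex function on $M$ attains its maximum, and every explicitly quasiconvex function is constant;*

(iv) *there is a Hadamard metric $g_0$, whose sectional curvature is negative with minimum $-1$, such that $g-g_0$ and its first two $g_0$-covariant derivatives have $g_0$-norm less than $\varepsilon$ everywhere.*

*Proof.* Take the metric of Case I. Theorems 4.1 and 4.2 show that it is straight and satisfies (ii). Lemmas 3.1 and 3.2 give (iv) for small $\delta$.

Fix $q_0\in\Sigma_1$. By Lemma 2.2 (ii) there is a finite set $A$ whose convex hull $V$ contains $D(q_0,1)\times S$ in its interior. By Lemma 5.1, the property $D(q,1)\times S\subseteq\operatorname{int}V$ passes from a point $q$ of $\bigcup_j\Sigma_j$ to all points of this union within distance $1$ of $q$. The union is connected, because by (3.1) the curves $\Sigma_j$ and $\Sigma_{j+1}$ meet where $a_{j+1}=-1$. Therefore
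$$\Sigma_j\times S\subseteq V\quad\text{for all }j.$$

Suppose $x\notin V$. Choose $j$ such that $x$ lies inside the cylinder $\Sigma_j\times S$. Fill the $(n-2)$-sphere $(\Sigma_j\times S)\cap\{t=0\}$ by the geodesic cone from one of its points. Translation by $2\pi$ in $t$ is an isometry preserving the cylinder, so all translates of this cone by multiples of $2\pi$ lie in $V$. For large $k$, the translates by $2\pi k$ and $-2\pi k$ lie in the half-spaces $\{t>t(x)\}$ and $\{t<t(x)\}$ respectively.

These two cones and the part of the cylinder between them define a continuous map $S^{n-1}\to V$. The half-spaces are contractible and avoid $x$. Hence this map is homotopic in $M\setminus\{x\}$ to the boundary of a solid cylinder containing $x$, and is not null-homotopic there. But $V\subseteq M\setminus\{x\}$ is convex and so contractible. This contradiction proves (i).

If $f$ is quasiconvex, the convex set $\{f\le\max_Af\}$ contains $A$ and hence equals $M$. Together with Lemma 2.2 (iii), this proves (iii). $\square$

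**Theorem 5.3.** *For every $n\ge3$ there is a closed Riemannian $n$-manifold without conjugate points, with Anosov geodesic flow, whose universal cover $M$ has the following properties:*

(i) *some finite subset of $M$ has unbounded convex hull;*

(ii) *$M$ carries a smooth strongly monotone vector field;*

(iii) *every continuous explicitly quasiconvex function on $M$, in particular every convex function, is constant.*

*Proof.* Take $(M,g)/\Gamma$ in Case II. By Theorems 4.1 and 2.3 it has no conjugate points and its geodesic flow is Anosov. Theorem 4.2 gives (ii). As in the preceding proof, the convex hull of a finite set contains the unbounded set $\Sigma_1\times S$. This proves (i).

Let $f$ be continuous and explicitly quasiconvex. Fix $q\in\Sigma_1$, and let $x$ maximize $f$ on $N=D(q,1)\times S$. For every $s>f(x)$ the open convex set $\{f<s\}$ contains $N$, and hence contains $D(q,2)\times S$ by Lemma 5.1. Thus $x$ is a local maximum point of $f$ on $M$. By Lemma 2.2 (iii), $N$ lies in the closed convex set $V$ of global minimum points. The same argument applies to every translate of $N$, so $\Gamma N\subseteq V$.

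Apply the Poincaré recurrence theorem to the geodesic flow of $M/\Gamma$. Almost every ray starting in $\operatorname{int}N$ returns to $\Gamma N$ at arbitrarily large times, and so lies in $V$. Since $V$ is closed, every ray starting in $\operatorname{int}N$ lies in $V$. Hence $V=M$. $\square$

**Corollary 5.4.** *Let $M$ be the simply connected manifold of Theorem 5.2 or Theorem 5.3, and let $f:M\to\mathbb R$ be locally Lipschitz. If the Clarke generalized gradient $\partial_cf$ is monotone, then $f$ is constant.*

*Proof.* We use the implication from monotonicity to convexity of [2, Theorem 4.2], which holds on every straight manifold. Indeed, let $\gamma$ be a geodesic. The chain rule for generalized gradients [5], applied in a chart, shows that
$$(f\circ\gamma)'(s)\in\{g(\zeta,\gamma'(s)):\zeta\in\partial_cf(\gamma(s))\}$$
wherever the derivative exists. By monotonicity this derivative is nondecreasing, so the locally Lipschitz function $f\circ\gamma$ is convex. Thus $f$ is convex, and hence constant. $\square$

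**Remark 5.5.** The restriction $n\ge3$ is necessary for part (i) of both theorems. On a straight surface every complete geodesic bounds two convex half-planes. Hence a solid geodesic triangle is convex, and it is the union of the segments from one vertex to the opposite side. It follows that the geodesic cone from a point over a compact convex set is compact and convex. By induction, finite sets have compact convex hulls. By Lemma 2.2 (ii), all bounded sets then have bounded convex hulls.

**Remark 5.6.** In a straight manifold a compact connected domain with strictly convex boundary is convex, because its shortest curves are geodesics. So neither of our manifolds can be exhausted by such domains, and neither admits a quasiconvex function with bounded sublevel sets. In Theorem 5.3 we have proved only that the hull is unbounded. We do not know whether the universal cover of a closed manifold without conjugate points can be the convex hull of a finite set.

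## References

[1] S. Amar, *A simple manifold with no convex foliation in three dimensions and above*, arXiv:2611.39351 (2026).

[2] A. Barani, *Generalized monotonicity and convexity for locally Lipschitz functions on Hadamard manifolds*, Differ. Geom. Dyn. Syst. 15 (2013) 26-37.

[3] R. L. Bishop and B. O'Neill, *Manifolds of negative curvature*, Trans. Amer. Math. Soc. 145 (1969) 1-49.

[4] A. Borel, *Compact Clifford-Klein forms of symmetric spaces*, Topology 2 (1963) 111-122.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Grad. Texts in Math. 178, Springer, 1998.

[6] J. X. da Cruz Neto, O. P. Ferreira and L. R. Lucambio Pérez, *Monotone point-to-set vector fields*, Balkan J. Geom. Appl. 5 (2000) 69-79.

[7] P. Eberlein, *When is a geodesic flow of Anosov type? I*, J. Differential Geom. 8 (1973) 437-463.

[8] M. Gromov and W. Thurston, *Pinching constants for hyperbolic manifolds*, Invent. Math. 89 (1987) 1-12.

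[9] R. Gulliver, *On the variety of manifolds without conjugate points*, Trans. Amer. Math. Soc. 210 (1975) 185-201.

[10] S. Karamardian and S. Schaible, *Seven kinds of monotone maps*, J. Optim. Theory Appl. 66 (1990) 37-46.

[11] W. S. Kendall, *The propeller: a counterexample to a conjectured criterion for the existence of certain convex functions*, J. London Math. Soc. 46 (1992) 364-374.

[12] K. Lam, *Simple manifolds need not admit strictly convex foliations*, arXiv:2611.39358 (2026).

[13] A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math. 782 (2022) 235-245.

[14] C. S. Morawetz, J. V. Ralston and W. A. Strauss, *Decay of solutions of the wave equation outside nontrapping obstacles*, Comm. Pure Appl. Math. 30 (1977) 447-508.

[15] S. Z. Németh, *Monotone vector fields*, Publ. Math. Debrecen 54 (1999) 437-449.

[16] G. P. Paternain, M. Salo, G. Uhlmann and H. Zhou, *The geodesic X-ray transform with matrix weights*, Amer. J. Math. 141 (2019) 1707-1750.
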